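# OPTIMAL MATCHING OF EMPIRICAL DISTRIBUTIONS IN THE NON-I.I.D. CASE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $M$ be the least cost of matching two independent samples in a Polish space, for an arbitrary nonnegative cost function. Let $M^*$ be this cost after each sample has been replaced by an i.i.d. sample from its averaged distribution. For independent observations with arbitrary distributions, and for all sample sizes, we prove

(a) $\quad EM\le EM^*$ and $Ee^{\theta M}\le Ee^{\theta M^*}$ for all $\theta>0$;

(b) $\quad$ if a matching along a given relation fails to exist with probability $\delta$ in the i.i.d. case, then it fails to exist with probability at most $\delta+C\delta^{3/2}$, where $C$ is an absolute constant.

The bound in (b) becomes $\delta$ when a transitive group preserves the relation and the averaged distributions. Thus, for samples of equal size with uniform averages on a torus or sphere, the bottleneck and Prokhorov distances are stochastically largest in the i.i.d. case. Assertion (a) also covers projection determinantal samples, and dependent samples whose conditional distributions have a nonrandom sum.

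KEY WORDS & PHRASES: *Empirical distribution, optimal matching, Wasserstein distance, Hoeffding's comparison theorem, Lorentzian polynomials.*

## 1. NOTATION AND RESULTS

Let $X=(X_1,\ldots,X_N)$ and $Y=(Y_1,\ldots,Y_{N'})$ be random samples in a Polish space $\mathcal X$, independent of each other. Fix a Borel function $c:\mathcal X^2\to[0,\infty]$ and an integer $0\le k\le\min(N,N')$. The matching cost is

$$M(x,y)=\min\sum_{l=1}^k c(x_{i_l},y_{j_l}),$$

where the minimum is over distinct $i_1,\ldots,i_k$ and distinct $j_1,\ldots,j_k$.

Write $\mu$ for the average of the distributions of the $X_n$, and $\nu$ for that of the $Y_n$. Let $X^*$ be an i.i.d. sample of size $N$ from $\mu$. Let $Y^*$, independent of $X^*$, be either an i.i.d. sample of size $N'$ from $\nu$ or $Y$ itself. Both choices are allowed unless one is specified; the second covers matching to fixed points. Put

$$M=M(X,Y),\qquad M^*=M(X^*,Y^*).$$

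We call $X$ *balanced* if it is adapted to a filtration $(\mathcal F_n)$ such that the conditional distributions $\mu_n$ of $X_n$ given $\mathcal F_{n-1}$ satisfy $\mu_1+\cdots+\mu_N=N\mu$ almost surely. Every sample of independent observations is balanced.

We call $X$ *determinantal* if it has density $|\det(\varphi_i(x_j))|^2/N!$ with respect to $\lambda^N$, where $\lambda$ is $\sigma$-finite and $\varphi_1,\ldots,\varphi_N$ are orthonormal in $L^2(\lambda)$. In that case $d\mu=N^{-1}\sum|\varphi_n|^2d\lambda$.

**THEOREM 1.** *Let $X$ be balanced or determinantal. Unless $Y^*=Y$, let $Y$ also be balanced or determinantal. Then*

(a) $\quad EM\le EM^*$, *and* $Ee^{\theta M}\le Ee^{\theta M^*}$ *for every $\theta>0$;*

(b) $\quad$ *if $c$ takes only the values $0$ and $1$, then $E\phi(M)\le E\phi(M^*)$ for every nondecreasing convex $\phi$.*

The second theorem concerns $Ee^{-M}$, with $e^{-\infty}=0$. If $c$ is $0$ on a set of permitted pairs and $\infty$ elsewhere, this is the probability that $k$ disjoint permitted pairs exist.

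**THEOREM 2.** *Let all $N+N'$ observations be independent, and put $\delta=1-Ee^{-M^*}$.*

(a) *There is an absolute constant $C$ such that*
$$1-Ee^{-M}\le\delta+C\delta^{3/2}.$$

(b) *Suppose that a group of Borel bijections $g$ acts transitively on $\mathcal X$, satisfies $c(gx,gy)=c(x,y)$, and preserves both $\mu$ and the law of the empirical distribution of $Y^*$. Then*
$$1-Ee^{-M}\le\delta.$$

(c) *Suppose that $N=N'$, $\mu=\nu$ and $c$ is symmetric. Then*
$$Ee^{-M}\ge\inf_m E_me^{-M},$$
*where under $E_m$ all $2N$ observations are i.i.d. with distribution $m$.*

Now give $\mathcal X$ a metric $\rho$ inducing its topology, and let $N=N'$. The Wasserstein distance $W_p$, $1\le p<\infty$, between the two empirical distributions satisfies $W_p^p=M/N$ for $c=\rho^p$ and $k=N$. The bottleneck distance $W_\infty$ is at most $r$ if and only if all points can be paired within distance $r$. The Prokhorov distance is at most $r$ if and only if at least $N-\lfloor Nr\rfloor$ disjoint pairs lie within distance $r$. We mark the distances between $X^*$ and $Y^*$ by a star. The theorems then specialize as follows.

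**COROLLARY 1.** (a) *Under the assumptions of Theorem 1, for $1\le p<\infty$ and $\theta>0$,*
$$EW_p^p\le E(W_p^*)^p,\qquad E\exp(\theta W_p^p)\le E\exp(\theta (W_p^*)^p).$$

(b) *Let all observations be independent, let $D$ be the bottleneck or the Prokhorov distance, and let $r\ge0$. Then*
$$P(D>r)\le P(D^*>r)+C\,P(D^*>r)^{3/2}.$$
*The last term may be omitted if $Y^*$ is i.i.d. and a transitive group of isometries preserves $\mu$ and $\nu$.*

Upper bounds from the i.i.d. theory therefore carry over with their constants. This applies to the matching theorem of AJTAI, KOMLÓS and TUSNÁDY [1] and, for independent observations, to the bottleneck theorem of LEIGHTON and SHOR [14]. We record one case where the sharp constant is known. Here $\mathbb F_N$ and $\mathbb G_N$ are the empirical distributions of $X$ and $Y$.

**COROLLARY 2.** *For each $N$ let $X$ and $Y$ be independent samples of size $N$ in the Euclidean unit square. Suppose that each is balanced or determinantal, and that $\mu=\nu$ is uniform. Then*
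$$\limsup_{N\to\infty}\frac{N}{\log N}EW_2^2(\mathbb F_N,\mathbb G_N)\le\frac1{2\pi},\qquad
\limsup_{N\to\infty}\frac{N}{\log N}EW_2^2(\mathbb F_N,\mu)\le\frac1{4\pi}.$$

AMBROSIO, STRA and TREVISAN [2] proved that for i.i.d. samples both limits exist and equal these constants. The first inequality thus follows from Corollary 1(a). For the second, divide the square into $N$ rectangles of equal area and diameter $O(N^{-1/2})$, and let $Y^*=Y$ consist of their centres. Corollary 1(a) and two applications of the triangle inequality give
$$\{EW_2^2(\mathbb F_N,\mu)\}^{1/2}\le\{EW_2^2(\mathbb F_N^*,\mu)\}^{1/2}+O(N^{-1/2}).$$

The starting point for these results is the theorem of VAN ZUIJLEN [17], who transferred the linear bounds for the empirical distribution function to independent observations with different continuous distributions. His proof applies HOEFFDING's binomial comparison [13] at one point at a time.

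The linear bounds assert that certain matchings exist. If $\bar F$ is the averaged distribution function, the upper bound with slope $1/\beta$ holds exactly when the $\bar F(X_n)$ can be matched to the points $\beta n/N$ along the relation $x\ge y$. The lower bound corresponds to the points $\max(n-1,1)/(\beta N)$ and the relation $x\le y$. Theorem 2(a) makes this transfer for every relation on every Polish space. In the special case of the upper linear bound, $\delta=\beta$ by DANIELS [9], and BARBER and SAMWORTH [4] have the sharper estimate $\beta+2\beta^2$.

BRETAGNOLLE [8] extended Hoeffding's comparison to the Kolmogorov–Smirnov statistic on the line. For general norms, Le Cam's Poissonization method (see [16]) gives comparisons at the price of a constant factor in the statistic. BOBKOV and LEDOUX [6] obtained the rate of [1] for certain dependent samples by Fourier methods. I know of no earlier exact comparison for matching costs in general spaces. No stochastic ordering of $W_p$ is claimed here for $p<\infty$, and Section 4 shows that three natural extensions of the theorems are false.

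Several ingredients are known. The role of conditional positive definiteness in Hoeffding's comparison is due to BICKEL and VAN ZWET [5], and BAPAT [3] used it for logarithms of permanents. The exchange property of flow costs, and the tree structure of the resulting second differences, come from discrete convex analysis [15], [12]; see also [10]. Our determinantal calculation is modelled on the sign of the exchange term in Hartree–Fock theory.

Theorem 2 rests on results of BRÄNDÉN and HUH [7] and GURVITS [11], which we now state. A homogeneous polynomial with nonnegative coefficients is *Lorentzian* if it and its partial derivatives of all orders are each zero or log-concave on the positive orthant. A function $V$ from integer vectors to $\mathbb R\cup\{\infty\}$ has the *exchange property* if, whenever $V(a),V(a')<\infty$ and $a_u>a'_u$, there is a $v$ with $a_v<a'_v$ and

$$V(a-e_u+e_v)+V(a'+e_u-e_v)\le V(a)+V(a').\tag{1.1}$$

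We use multi-index notation.

**LEMMA** (BRÄNDÉN–HUH for (i)–(iii), GURVITS for (iv)).

(i) *The Lorentzian polynomials of a given degree are closed under limits and under linear substitutions with nonnegative coefficients. They include all products of linear forms with nonnegative coefficients.*

(ii) *Suppose $V$ has the exchange property and is finite only at nonnegative vectors with a fixed coordinate sum. Then $\sum_a e^{-V(a)}w^a/a!$ is Lorentzian.*

(iii) *Let $T$ be a linear map from the span of the monomials $w^\beta$, $0\le\beta\le\kappa$, to polynomials in variables $v$, which changes the degree of homogeneous polynomials by a fixed integer. If*
$$\sum_{0\le\beta\le\kappa}\binom\kappa\beta T(w^\beta)\,u^{\kappa-\beta}$$
*is Lorentzian in $(v,u)$, then $T$ preserves the Lorentzian property.*

(iv) *If $p$ is Lorentzian of degree $N$ in $N$ variables, its coefficient of $s_1\cdots s_N$ is at least*
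$$\frac{N!}{N^N}\inf\{p(s):s_i>0,\ s_1\cdots s_N=1\}.$$

## 2. PROOF OF THEOREM 1

We first reduce to perfect matchings. Add $N'-k$ dummy points to the first sample and $N-k$ to the second, and give cost $0$ to every pair containing a dummy. A perfect matching of the enlarged samples contains at least $k$ genuine pairs. Conversely, any $k$ disjoint genuine pairs can be completed at no cost. Since $c\ge0$, the least cost of a perfect matching is $M$.

*The exchange property.* Let $I,J$ be disjoint finite sets, with costs $c_{ij}\in[0,\infty]$. For $a\in\mathbb Z^{I\cup J}$ define

$$V(a)=\min\sum_{i,j}\pi_{ij}c_{ij}.\tag{2.1}$$

The minimum is over nonnegative integer matrices with row sums $a_i$ and column sums $-a_j$. Here $0\cdot\infty=0$ and $\min\emptyset=\infty$. We show that $V$ satisfies (1.1).

Let $\pi,\pi'$ be optimal for $a,a'$. Draw an arc from $i$ to $j$ if $\pi_{ij}>\pi'_{ij}$, and from $j$ to $i$ if $\pi_{ij}<\pi'_{ij}$. Let this arc carry the flow $|\pi_{ij}-\pi'_{ij}|$. The net outflow at any vertex $v$ is then $a_v-a'_v$.

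Suppose $a_u>a'_u$. No arc leaves the set of vertices reachable from $u$, so this set contains a $v$ with $a_v<a'_v$. Choose a simple path from $u$ to $v$. Let $\eta_{ij}$ be $1$ if the path passes from $i$ to $j$, $-1$ if it passes from $j$ to $i$, and $0$ otherwise. Then $\pi-\eta$ and $\pi'+\eta$ are feasible for $a-e_u+e_v$ and $a'+e_u-e_v$, and their sum is $\pi+\pi'$. This proves (1.1).

(a): Replacing $c$ by $\min(c,L)$ and letting $L\uparrow\infty$, we may assume that $c$ is bounded.

Call a bounded symmetric Borel function $F$ on $\mathcal X^r$ *admissible* if

$$\iint F(x,x',z)\,d\tau(x)\,d\tau(x')\ge0\tag{2.2}$$

for all $z\in\mathcal X^{r-2}$ and all finite signed measures $\tau$ of total mass zero. For $r\le1$ there is no condition. Admissibility is preserved when some arguments are fixed or integrated against probability measures. We write a measure in place of an argument to denote integration.

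*The functions $M(\cdot,y)$ and $e^{\theta M(\cdot,y)}$ are admissible.* Fix $z$ and $y$, and put $K(x,x')=M((x,x',z),y)$. Apply (1.1) to the samples $(x,x',z)$ and $(w,o,z)$, treating $x,x',w,o$ as four distinct vertices and taking $u=x$. Then $v$ is $w$ or $o$, so

$$K(x,x')+K(w,o)\ge\min\{K(w,x')+K(x,o),\ K(o,x')+K(w,x)\}.$$

Fix $o$ and let $H(x,x')=K(x,x')-K(x,o)-K(x',o)+K(o,o)$. The last inequality becomes

$$H(x,x')\ge\min\{H(x,w),H(w,x')\}.\tag{2.3}$$

Taking $w=o$ shows that $H\ge0$. For each $t\ge0$ the relation $\{H>t\}$ is symmetric, and it is transitive by (2.3). On a finite set its indicator matrix therefore consists of diagonal blocks of ones and is zero elsewhere. Hence the kernels

$$H=\int_0^\infty 1_{\{H>t\}}\,dt,\qquad e^{\theta H}=1+\int_0^\infty\theta e^{\theta t}1_{\{H>t\}}\,dt$$

are positive semidefinite.

A bounded Borel positive semidefinite kernel $B$ satisfies $\iint B\,d\tau\,d\tau\ge0$ for every finite signed $\tau$. Indeed, normalize $|\tau|$ to have mass one, let $s=d\tau/d|\tau|$, and take $\xi_i$ i.i.d. from $|\tau|$. The integral is the limit of the nonnegative quantities $n^{-2}E\sum_{i,j\le n}s(\xi_i)s(\xi_j)B(\xi_i,\xi_j)$.

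Finally, $K(x,x')=H(x,x')+f(x)+f(x')$ with $f(x)=K(x,o)-K(o,o)/2$. The additive terms vanish in (2.2), and the factors $e^{\theta f}$ in $e^{\theta K}$ can be absorbed into $\tau$. Both functions are thus admissible.

It now suffices to prove that

$$EF(X)\le F(\mu^N)\tag{2.4}$$

for every admissible $F$ on $\mathcal X^N$. For we can then condition on $Y$ and replace $X$ by $X^*$. If $Y$ is to be replaced as well, we repeat the argument with the samples interchanged.

*Balanced samples.* Let $G$ be admissible on $\mathcal X^r$ and let $\alpha,\gamma$ be probability measures. By (2.2), the polynomial $t\mapsto G((\gamma+t(\alpha-\gamma))^r)$ is convex on $[0,1]$. At $t=1/r$ it lies above its tangent at $0$. This says that

$$G(\alpha,\gamma^{r-1})\le G\Big(\Big(\frac{\alpha+(r-1)\gamma}{r}\Big)^r\Big).\tag{2.5}$$

For $0\le n<N$ put
$$\gamma_n=\frac{N\mu-\mu_1-\cdots-\mu_n}{N-n}.$$
This is almost surely a probability measure, since it is the average of $\mu_{n+1},\ldots,\mu_N$. For $n\ge1$ it is $\mathcal F_{n-1}$-measurable. Let $Z_n=F(X_1,\ldots,X_n,\gamma_n^{N-n})$ for $n<N$, and $Z_N=F(X)$. By (2.5), for $1\le n<N$,

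$$E(Z_n\mid\mathcal F_{n-1})=F(X_1,\ldots,X_{n-1},\mu_n,\gamma_n^{N-n})\le Z_{n-1}.$$

Also $E(Z_N\mid\mathcal F_{N-1})=Z_{N-1}$, because $\mu_N=\gamma_{N-1}$. Since $Z_0=F(\mu^N)$, we obtain (2.4).

*Determinantal samples.* Let $N\ge2$, and let $\Delta$ be the determinant formed from $\varphi_2,\ldots,\varphi_N$, viewed as a function of $N-1$ points. Expansion along the first row gives $\det(\varphi_i(x_j))=\sum_jT_j$, where

$$T_j=(-1)^{j+1}\varphi_1(x_j)\,\Delta(x_1,\ldots,x_{j-1},x_{j+1},\ldots,x_N).$$

A permutation of the arguments permutes the $T_j$ and multiplies all of them by its sign. As $F$ is symmetric,

$$N!\,EF(X)=N\int F|T_1|^2\,d\lambda^N+N(N-1)\int F\,T_1\overline{T_2}\,d\lambda^N.\tag{2.6}$$

Write $z=(x_3,\ldots,x_N)$ and $h_z(x)=\varphi_1(x)\overline{\Delta(x,z)}$. Then
$$T_1\overline{T_2}=-h_z(x_1)\overline{h_z(x_2)}.$$
Moreover $\int h_z\,d\lambda=0$, since $\Delta(\cdot,z)$ is a linear combination of $\varphi_2,\ldots,\varphi_N$. Applying (2.2) to the real and imaginary parts of $h_z\,d\lambda$ shows that the last term of (2.6) is nonpositive.

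The first term, divided by $N!$, is the expectation of $F$ for one point with density $|\varphi_1|^2$ together with an independent determinantal sample based on $\varphi_2,\ldots,\varphi_N$. By induction,

$$EF(X)\le F(|\varphi_1|^2\lambda,\ldots,|\varphi_N|^2\lambda).$$

The right side belongs to independent observations with averaged distribution $\mu$. The balanced case now gives (2.4), and (a) is proved.

(b): Let $m$ be the largest number of disjoint pairs of cost zero. Then $M=(k-m)_+$. Hence, for $0\le j\le k$, the variable $(M-j)_+$ is the matching cost with $k-j$ in place of $k$. By (a), $E(M-j)_+\le E(M^*-j)_+$. On $\{0,\ldots,k\}$, every nondecreasing convex function is a constant plus a nonnegative combination of the functions $(\cdot-j)_+$. This proves (b). $\square$

## 3. PROOF OF THEOREM 2

Let $\mu_i$ and $\nu_j$ be the distributions of $X_i$ and $Y_j$. The main step is to show that the polynomial

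$$p(s)=\int Ee^{-M(x,Y)}\ d\Big(\sum_{i=1}^Ns_i\mu_i\Big)^{N}(x)\tag{3.1}$$

is Lorentzian. Averages of Lorentzian polynomials need not be Lorentzian, so the expectation over $Y$ requires an argument.

Suppose first that all $\mu_i$ are supported on a finite set $I$ and all $\nu_j$ on a finite set $J$. Regard $I$ and $J$ as disjoint. For nonnegative integer vectors $\alpha$ on $I$ and $\beta$ on $J$ with $|\alpha|-|\beta|=N-N'$, let $W(\alpha,\beta)$ be the least cost of a perfect matching between the multisets $\alpha$ and $\beta$, enlarged by $N'-k$ and $N-k$ dummies respectively. When $|\alpha|=N$, this is $M$. With $\kappa=(N',\ldots,N')$, define

$$T(w^\beta)=\sum_{|\alpha|=|\beta|+N-N'}e^{-W(\alpha,\beta)}\frac{v^\alpha}{\alpha!},\qquad 0\le\beta\le\kappa.$$

On writing $\gamma=\kappa-\beta$, the polynomial in part (iii) of the Lemma becomes

$$\kappa!\sum_{\alpha,\gamma}\exp\{-W(\alpha,\kappa-\gamma)-\log(\kappa-\gamma)!\}\,\frac{v^\alpha u^\gamma}{\alpha!\,\gamma!}.\tag{3.2}$$

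The sum runs over $\alpha\ge0$ and $0\le\gamma\le\kappa$ with $|\alpha|+|\gamma|=|\kappa|+N-N'$.

We check the exchange property for the negative of the exponent. The function $(\alpha,\gamma)\mapsto W(\alpha,\kappa-\gamma)$ is a translate of (2.1), with the dummy coordinates held fixed. The exchange (1.1) never involves a coordinate in which the two vectors agree, and both new vectors lie coordinatewise between the old ones. It therefore respects the dummies and the constraint $0\le\gamma\le\kappa$. It also cannot increase the total contribution of $\log(\kappa-\gamma)!$, which is a sum of convex functions of single coordinates.

By (ii), the polynomial (3.2) is Lorentzian. By (iii), $T$ preserves the Lorentzian property. Apply $T$ to the generating polynomial of $Y$,
$$f(w)=\prod_{j=1}^{N'}\sum_{y\in J}\nu_j(\{y\})\,w_y,$$
which is Lorentzian by (i). Since $p(s)=N!\,(Tf)(\sum_is_i\mu_i)$, part (i) shows that $p$ is Lorentzian.

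For general distributions, replace each $\mu_i$ and $\nu_j$ by the empirical distribution of $L$ independent draws from it. Each coefficient of the resulting polynomial is a fixed multiple of an average of the bounded function $e^{-M}$ over tuples of draws. The proportion of tuples that repeat a draw is $O(1/L)$, and so is the proportion of pairs of tuples that share a draw. The coefficients therefore converge in mean square to those of (3.1), and almost surely along a subsequence. By (i), $p$ is Lorentzian in general.

Construct $X^*$ by choosing independent uniform labels $I_1,\ldots,I_N$ in $\{1,\ldots,N\}$ and drawing $X_n^*$ from $\mu_{I_n}$. Then
$$N^{-N}p(s)=E\Big(e^{-M(X^*,Y)}\prod_ns_{I_n}\Big).$$
The coefficient of $s_1\cdots s_N$ in $p$ is $N!\,Ee^{-M}$. Part (iv) of the Lemma, with $s_i=e^{a_i}$, gives

$$Ee^{-M}\ge\inf_{\sum a_i=0}E\exp\Big\{-M(X^*,Y)+\sum_na_{I_n}\Big\}.\tag{3.3}$$

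For fixed $a$, the expectation on the right is a constant times $Ee^{-M(X',Y)}$, where $X'$ is i.i.d. from the distribution proportional to $\sum e^{a_i}\mu_i$. If $Y$ is to be replaced, construct $Y^*$ in the same way from labels $J_n$, and apply (3.3) to $Y$ and $X'$ with their roles interchanged. We obtain

$$Ee^{-M}\ge\inf_{a,b}Ee^{-M^*+S},\qquad S=\sum_na_{I_n}+\sum_nb_{J_n},\tag{3.4}$$

where $\sum a_i=\sum b_j=0$. If $Y^*=Y$, all terms involving $b$ are omitted. The three assertions follow from (3.4).

(a): The variable $S$ is a sum of independent centred terms. With $\sigma^2=ES^2=\sum a_i^2+\sum b_j^2$, we have
$$ES^4\le3\sigma^4+\sum a_i^4+\sum b_j^4\le4\sigma^4.$$
If $\sigma=0$, then $Ee^{-M^*+S}=1-\delta$, so assume $\sigma>0$. The Paley–Zygmund inequality gives $P(|S|>\sigma/2)\ge9/64$.

Put $U=e^{-M^*}$ and $\varepsilon=\sqrt2\,\delta^{3/4}$. Since $0\le U\le1$ and $E(1-U)=\delta$, Hölder's inequality yields
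$$|EUS|=|E(1-U)S|\le\varepsilon\sigma.$$

Assume that $\varepsilon\le1/90$. Then $\delta\le1/64$, so $EU1_{\{|S|>\sigma/2\}}\ge1/8$. For all real $t$,
$$e^t\ge1+t+e^{-1}\min(t^2,|t|).$$
As $32e<90$, it follows that

$$EUe^S\ge1-\delta-\varepsilon\sigma+\frac{\min(\sigma^2,\sigma)}{90}.$$

The last two terms have a nonnegative sum when $\sigma\ge1$. When $\sigma\le1$, their sum is at least $-90\varepsilon^2/4=-45\delta^{3/2}$. By (3.4), $1-Ee^{-M}\le\delta+45\delta^{3/2}$.

If $\varepsilon>1/90$, then $16200\,\delta^{3/2}>1$. Thus (a) holds in all cases with $C=16200$.

(b): We may assume $Ee^{-M^*}>0$. The function
$$h(x)=E\exp\{-M((x,X_2^*,\ldots,X_N^*),Y^*)\}$$
is invariant under the group, and hence constant. Therefore $E(e^{-M^*}\mid I_n=i)=\int h\,d\mu_i$ does not depend on $i$. The same holds for the labels $J_n$ when they are present. So $S$ has mean zero under the probability measure with density proportional to $e^{-M^*}$. Jensen's inequality gives $Ee^{-M^*+S}\ge Ee^{-M^*}$, and (3.4) yields (b).

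(c): Take $Y^*$ i.i.d., and for bounded Borel $f,g$ define
$$\Phi(f,g)=E\exp\Big\{-M^*+\sum_nf(X_n^*)+\sum_ng(Y_n^*)\Big\}.$$
Given $a$ and $b$, let $f(x)=E(a_{I_1}\mid X_1^*=x)$ and $g(y)=E(b_{J_1}\mid Y_1^*=y)$. Both have $\mu$-mean zero. Conditioning on $(X^*,Y^*)$ and using Jensen's inequality gives $Ee^{-M^*+S}\ge\Phi(f,g)$.

The assumptions imply $\Phi(f,g)=\Phi(g,f)$. By the Cauchy–Schwarz inequality, $\Phi(f,g)\ge\Phi(d,d)$ for $d=(f+g)/2$. Put $Z=\int e^d\,d\mu$ and $m=Z^{-1}e^d\mu$. Then $Z\ge1$ by Jensen's inequality, and
$$\Phi(d,d)=Z^{2N}E_me^{-M}\ge E_me^{-M}.$$
Together with (3.4), this proves (c). $\square$

## 4. EXAMPLES

1. *Theorem 2(b) contains van der Waerden's permanent inequality.* Let $\mathcal X=\{1,\ldots,N\}$ and $k=N$, and let $Y^*=Y$ list each point once. Let $c$ be $0$ on the diagonal and $\infty$ elsewhere. If the distributions of the $X_n$ are the rows of a doubly stochastic matrix $A$, then $Ee^{-M}=\operatorname{per}A$ and $Ee^{-M^*}=N!/N^N$.

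2. *The error term in Theorem 2(a) cannot be removed.* Let $\mathcal X=\{0,1\}$ and $N=N'=k=2$, with $c(0,\cdot)=0$ and $c(1,\cdot)=\infty$. Let $P(X_1=1)=2q$ and $X_2=0$, where $0<q\le1/2$. Then $1-Ee^{-M}=2q$, whereas $\delta=2q-q^2$.

3. *Theorem 1(b) fails for general costs.* Let $\mathcal X=\{0,1,2\}$, $N=N'=k=2$ and $c(x,y)=x$. Let $X_1=1$ and let $X_2$ be uniform on $\{0,2\}$. Then $M^*$ is binomial with parameters $4$ and $1/2$, and
$$E(M-2)_+=\tfrac12>\tfrac38=E(M^*-2)_+.$$

4. *In Theorem 1(a), the second sample cannot be replaced by an arbitrary measure.* Let
$$h_1=(1,1,-1,-1),\quad h_2=(1,-1,1,-1),\quad h_3=(1,-1,-1,1).$$
Two unit masses at $x,x'\in\mathbb R^3$ are transported to four sites, each of mass $1/2$. The unit cost from $x$ to site $j$ is $2+\sum_lx_lh_l(j)$. An extreme transport plan sends each mass to two of the sites, so the least cost is $4-\|x-x'\|_\infty$. Take independent $X_1$ uniform on $(\pm1,0,0)$ and $X_2$ uniform on $(0,\pm1,\pm1)$. The expected cost is $3$. For two i.i.d. points from the averaged distribution it is $23/8$.
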